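\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\setlist{nosep}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Fm}{\mathrm{Fm}}
\newcommand{\Ax}{\mathrm{Ax}}
\newcommand{\Axf}{\mathrm{Ax}_{\mathrm{fin}}}
\newcommand{\Axt}{\mathrm{Ax}_{\mathrm{taut}}}
\newcommand{\Str}{\mathfrak{F}}
\newcommand{\Hyp}{\mathsf{Hyp}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Tower}{\textsc{Tower}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\yes}{\mathord{!}}
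\newcommand{\no}{\mathord{?}}
\newcommand{\jj}{\mathbin{:}}

\title{Justification Terms with Negative Verdicts and Axiom Schemata\\
  Express Exactly First-Order Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A store that computes the standing of its claims returns two kinds of verdict: a term justifies a
formula, or it does not. In Will's theory of Eigenius, the checker operator $\yes$ makes the first
kind citable as evidence. This paper determines what happens when the second kind is citable as
well, through the operator $\no$ of negative introspection. The setting is propositional
justification logic, with evidence computed by recursion from the entries of a store.

Suppose that a constant justifies the axioms of $\mathsf{J45}$, whose propositional part may be any
finite complete set of schemata or the set of all tautologies. Then justification terms represent
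exactly the relations that are first-order definable over the algebra of formulas, with predicates
for the axioms and for the store.

The construction has three further consequences. First, deciding whether a term justifies a formula
in a finite store, which takes polynomial time without schemata, is \Tower-complete with finitely
many schemata and many-one equivalent to true first-order arithmetic with all tautologies. Both
lower bounds hold for the empty store. Second, with finitely many schemata, validity of a
justification in all finite stores is $\Pi^0_1$-complete, and in all stores $\Pi^1_1$-complete.
Third, with either set of axioms every store satisfies an explicit form of L\"ob's theorem, although
the language has no quantifiers, arithmetic, or fixed-point axioms. In a store that does not justify
$\bot$, each formula $\neg\, t \jj \bot$ has a justification, and no term justifies them all.
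\end{abstract}

\section{Introduction}
\label{sec:intro}

Eigenius \citep{will2026} uses the semantics of justification logic as an algorithm. The grounds of
a claim are a term $t$, and the store computes by recursion on $t$ the set $\E(t)$ of propositions
that $t$ justifies. This paper gives the exact expressive power and the complexity of that
computation when terms may cite its own negative results.

\subsection{Verdicts as grounds}
\label{sec:intro-verdicts}

Consider the decision to advance a compound because the recorded toxicity screens give no ground for
flagging it. The decision rests on the failure of a justification. To audit it, or to revisit it
when a new screen is recorded, the store must hold that failure among the grounds.

Eigenius comes close to this. Its kernel decides justification assertions in both directions
\citep[Section~3.5]{will2026}, and its checker extension turns a positive verdict on $t$ into a term
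$\yes t$ that other terms can cite \citep[Section~3.10]{will2026}. Negative verdicts have no such
term. The missing operator is the $\no$ of \citet{pacuit2005} and \citet{rubtsova2006}, and a store
would compute it by the clause
\[
  \E(\no t) \;=\; \{\, \neg\, t \jj F \mid F \notin \E(t) \,\}.
\]
The clause refers to a smaller term, so the recursion remains well defined.

A second design choice decides what this clause costs. In the basic systems of justification logic,
a constant justifies every instance of the axiom schemata. The Eigenius fragment has no such
constants: a leaf carries one proposition, and instances are written out in the term. Without $\no$,
finitely many schemata are affordable, since membership in the minimal evidence function of the
Logic of Proofs is in NP \citep{krupski2006}. With $\no$ and without schemata, evaluation takes
polynomial time (Proposition~\ref{prop:ptime}). The results below concern the two features together.

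\subsection{Four results}
\label{sec:intro-results}

Let a constant justify the axioms of $\mathsf{J45}$. Its propositional axioms may be the instances
of any finite complete set of schemata, or all tautologies, as in \citet[Section~3.2]{will2026}.

\paragraph{Expressive power.}
The relations represented by justification terms are exactly those that are first-order definable
over the syntax of formulas, the axioms, and the store (Theorem~\ref{thm:fo}). Application acts as
join and projection, Sum as union, and $\no$ as complement. This is the counterpart for
justification terms of Codd's theorem for relational algebra \citep{codd1972}.

\paragraph{Evaluation.}
Whether $F \in \E(t)$ in a given finite store is \Tower-complete for every finite axiomatization.
With all tautologies as axioms it is many-one equivalent to the first-order theory of
$(\mathbb{N}, +, \times)$ (Theorem~\ref{thm:evaluation}). Two presentations of classical
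propositional logic thus give a decidable and a non-arithmetical evidence function.

\paragraph{Invariance.}
For every finite axiomatization, whether a justification holds in all finite stores is
$\Pi^0_1$-complete, and whether it holds in all stores is $\Pi^1_1$-complete
(Theorem~\ref{thm:invariance}). No effective proof system captures either notion of validity.

\paragraph{Reflection.}
For every term $d$ there is a term $r$ such that
\[
  d \jj (r \jj G \to G) \;\to\; r \jj G
\]
is true in every store, for every $G$ (Theorem~\ref{thm:lob}). In the Logic of Proofs a single
constant justifies the whole reflection schema $t \jj G \to G$, and explicit proofs thereby escape
L\"ob's theorem \citep{artemov2001}. Computed negative verdicts bring the theorem back.

\subsection{The structure of this paper}

Section~\ref{sec:evidence} defines stores and their evidence functions, and
Section~\ref{sec:explicit} treats the case without schemata. Section~\ref{sec:definability} proves
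the characterization by first-order logic. Section~\ref{sec:deciding} derives the complexity
results, and Section~\ref{sec:reflection} the theorem on reflection.
Section~\ref{sec:comparisons} relates the results to earlier work, and Section~\ref{sec:scope}
records their scope.

\section{The evidence function of a store}
\label{sec:evidence}

This section fixes the language and the computation. The language is that of the basic system
$\mathsf{J4}$, extended by $\no$. Under the total constant specification every constant justifies
every axiom, so one constant suffices. As in \citet{artemov2001}, the constant justifies axioms
only, and iterated justification is left to $\yes$.

\begin{definition}[Language]\label{def:language}
Terms and formulas are generated by
\[
  t ::= c \mid x \mid t \cdot t \mid t + t \mid \yes t \mid \no t,
  \qquad
  F ::= p \mid \bot \mid F \to F \mid t \jj F,
\]
where $x$ and $p$ range over countably infinite sets of variables and letters. $\Fm$ is the set of
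formulas. We write $\neg F$ for $F \to \bot$, $\top$ for $\neg\bot$, and $F \wedge G$ for
$\neg(F \to \neg G)$. Application associates to the left, and $\to$ and $\wedge$ to the right. A
formula $t \jj F$ is an \emph{assertion}, and $F$ counts as a subformula of it. A term is
\emph{pure} if it is built from $c$ by application alone.
\end{definition}

\begin{definition}[Axioms]\label{def:axioms}
The \emph{justification axioms} are the instances of the following schemata.
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Application & $s \jj (F \to G) \to (t \jj F \to (s \cdot t) \jj G)$ \\
Sum & $s \jj F \to (s+t) \jj F$, \quad $t \jj F \to (s+t) \jj F$ \\
Positive introspection & $t \jj F \to \yes t \jj (t \jj F)$ \\
Negative introspection & $\neg\, t \jj F \to \no t \jj (\neg\, t \jj F)$ \\
\bottomrule
\end{tabular}
\end{center}
Fix any finite set of tautology schemata that is complete for classical propositional logic under
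modus ponens. $\Axf$ consists of their instances and the justification axioms. $\Axt$ consists of
all instances of tautologies and the justification axioms. A set $\Ax$ is \emph{adequate} if
$\Axf \subseteq \Ax \subseteq \Axt$.
\end{definition}

Factivity, $t \jj F \to F$, is not among the axioms. Remark~\ref{rem:factivity} shows why a store
cannot include it.

\begin{definition}[Bases and stores]\label{def:store}
A \emph{base} $B$ assigns to each term a set of formulas, its \emph{entries} at that term. It
generates a function $\D_B$ by recursion on terms:
\begin{align*}
  \D_B(c) &= B(c), \qquad \D_B(x) = B(x), \\
  \D_B(s \cdot t) &= B(s \cdot t) \cup
    \{ G \mid (F \to G) \in \D_B(s) \text{ for some } F \in \D_B(t) \}, \\
  \D_B(s + t) &= B(s+t) \cup \D_B(s) \cup \D_B(t), \\
  \D_B(\yes t) &= B(\yes t) \cup \{ t \jj F \mid F \in \D_B(t) \}, \\
  \D_B(\no t) &= B(\no t) \cup \{ \neg\, t \jj F \mid F \notin \D_B(t) \}.
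\end{align*}
An assertion $t \jj F$ is \emph{true in $B$} if $F \in \D_B(t)$. Truth extends classically to all
formulas, under a valuation of the letters that is fixed throughout.

A \emph{store} $S$ assigns a set of formulas to each variable. It is \emph{finite} if it has
finitely many entries in all. Given a set $\Ax$, we identify $S$ with the base that has $\Ax$ at
$c$, $S(x)$ at each $x$, and no other entries. The function that this base generates is the
\emph{evidence function} $\E_S$.
\end{definition}

Bases with entries at compound terms serve only as countermodels in the proofs. Generating evidence
for $\no$ inductively from a base is the idea of \citet{studer2013}.

\begin{lemma}[Soundness]\label{lem:sound}
Let $\Ax \subseteq \Axt$.
\begin{enumerate}
\item If $\tau$ is pure and $G \in \E_S(\tau \cdot \ell_1 \cdots \ell_m)$, then there are
  $Q_j \in \E_S(\ell_j)$ such that $G$ is true in every base in which $Q_1, \dots, Q_m$ are true.
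\item If every formula in every $S(x)$ is true in $S$, so is every member of every $\E_S(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The clauses for $\D_B$ make every member of $\Axt$ true in every base. Modus ponens preserves truth,
so the same holds for every member of $\E_S(\tau)$. For~(1), the clause for application gives
$Q_j \in \E_S(\ell_j)$ with $(Q_1 \to \dots \to Q_m \to G) \in \E_S(\tau)$. Part~(2) follows by
induction on $t$.
\end{proof}

\begin{lemma}[Internalization]\label{lem:internal}
Let $T = \alpha_1 \to \dots \to \alpha_m \to \beta$ be a tautology that contains no assertion. From
$T$ one can compute, in elementary time, a pure term $\tau$ with the following property. For every
$\Ax \supseteq \Axf$, every store $S$, and every substitution $\sigma$ of formulas for letters with
all $\alpha_j\sigma \in \Ax$, we have $\beta\sigma \in \E_S(\tau)$.
\end{lemma}

\begin{proof}
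The truth-table proof of completeness gives, in elementary time, a derivation tree for $T$ from the
fixed schemata. Replace each axiom by $c$ and each modus ponens by an application. The resulting
term justifies every $T\sigma$. Apply it to $m$ copies of $c$.
\end{proof}

We use Lemma~\ref{lem:internal} as follows. A \emph{fixed argument} passes from assertions to
assertions by a fixed pattern of justification axioms and propositional steps. Naming each assertion
in it by a letter yields a tautology $T$, whose $\alpha_j$ stand for the axioms used. One pure term
therefore justifies the conclusion for all choices of the terms and formulas in the argument.

\section{Explicit leaves}
\label{sec:explicit}

Without schemata, $\no t$ may still have infinitely many formulas as evidence, but application can
use only finitely many of them. This section proves that fact, and draws from it an algorithm and a
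lemma needed in Section~\ref{sec:labels}.

Given a base $B$, a \emph{verdict on $s$} is a formula $s \jj H$ with $H \in \D_B(s)$, or a formula
$\neg\, s \jj H$ with $H \notin \D_B(s)$. Let $\Sigma_B$ consist of the subformulas of the entries
of $B$, together with $\bot$ if $B$ has an entry.

\begin{lemma}[Form of evidence]\label{lem:form}
Every member of $\D_B(t)$ lies in $\Sigma_B$ or is a verdict on a proper subterm of $t$. If
$(F \to G) \in \D_B(t)$ and $F \in \D_B(t')$, then $F, G \in \Sigma_B$, and either
$(F \to G) \in \Sigma_B$ or $G = \bot$.
\end{lemma}

\begin{proof}
The second statement follows from the first for $t$ and $t'$. Indeed, if $F \to G$ is not in
$\Sigma_B$, it is a verdict $\neg\, s \jj H$ with $H \notin \D_B(s)$. Then $F = s \jj H$ is not a
verdict, so $F \in \Sigma_B$. Hence $B$ has an entry, and $G = \bot \in \Sigma_B$. The first
statement follows by induction on $t$, with the second statement as the case of application.
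\end{proof}

\begin{proposition}[Polynomial evaluation]\label{prop:ptime}
For $\Ax = \emptyset$, whether $G \in \E_S(t)$ is decidable in time polynomial in the sizes of $G$,
$t$, and the finite store $S$.
\end{proposition}

\begin{proof}
Let $\Delta$ consist of the members of $\Sigma_S$, their negations, and the subformulas of $G$. It
is closed under subformulas. Compute $\E_S(s) \cap \Delta$ for the subterms $s$ of $t$, from the
leaves upward. The clauses for $+$, $\yes$, and $\no$ consult only subformulas. By
Lemma~\ref{lem:form}, the clause for application consults only members of $\Delta$.
\end{proof}

\begin{lemma}[Avoidance]\label{lem:avoid}
For every term $t$ and formula $G$ there is a base $B$, with entries only at proper subterms of $t$,
such that $G \notin \D_B(t)$.
\end{lemma}

\begin{proof}
Write $G = G_n$, where $G_0$ is not an assertion and $G_{i+1} = s_i \jj G_i$. If
$G_0 = \neg\, s \jj H$ for a proper subterm $s$ of $t$, let $B$ have the single entry $H$ at $s$.
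Otherwise let $B$ be empty. In both cases no $G_i$ lies in $\Sigma_B$, and $G_0$ is not a verdict on
a proper subterm of $t$. If $G_i$ is not such a verdict, Lemma~\ref{lem:form} gives
$G_i \notin \D_B(t')$ for every subterm $t'$ of $t$, and then $G_{i+1}$ is not such a verdict either.
Induction on $i$ gives $G_n \notin \D_B(t)$.
\end{proof}

\section{Definability}
\label{sec:definability}

This section proves the main theorem. Throughout, $\Ax$ is adequate. A \emph{relation} $R$ of arity
$n \geq 0$ assigns to each store $S$, finite or not, a set $R_S \subseteq \Fm^n$.

\begin{definition}[Representable and definable relations]\label{def:representable}
$R$ is \emph{represented} by a term $t$ and a formula $\Theta(X_1, \dots, X_n)$ with placeholders
if, for all $S$ and $\bar A$,
\[
  \bar A \in R_S \iff \Theta(\bar A) \in \E_S(t).
\]
The structure $\Str_S$ has domain $\Fm$, a constant for each formula, the binary function $\to$, a
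unary function $F \mapsto t \jj F$ for each term $t$, and unary predicates for $\Ax$ and for each
$S(x)$. $R$ is \emph{definable} if one first-order formula with equality defines $R_S$ in $\Str_S$
for every $S$.
\end{definition}

\begin{theorem}[Expressive power]\label{thm:fo}
For adequate $\Ax$, a relation is representable if and only if it is definable. Both translations
are computable in elementary time.
\end{theorem}

The difficulty lies in bounding evidence from above. The constant justifies all axioms at once, so a
term written with one derivation in mind also admits many others. For $\Ax = \Axt$, the term
$c \cdot s \cdot t$ justifies every tautological consequence of any member of $\E_S(s)$ together with
any member of $\E_S(t)$. No choice of axioms can therefore be relied on to force two formulas to
agree.

The proof rests on Lemma~\ref{lem:sound}(1) instead. However the constants are read, an argument
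$\yes k$ contributes exactly one assertion about $k$. If the goal needs that assertion for two
purposes, the two uses must agree, and a countermodel shows that nothing else will do.

\subsection{Registers}
\label{sec:registers}

Let $\kappa$ be a pure term that justifies $F \to (\bot \to A)$ for all $F$ and $A$
(Lemma~\ref{lem:internal}). For $i \geq 0$ put
\[
  o_i = (\yes^{2i+1} c) \cdot c, \qquad
  h_i = (\yes^{2i+2} c) \cdot c, \qquad
  k_i = \kappa \cdot \no o_i, \qquad
  v_i = k_i \cdot o_i,
\]
where $\yes^j$ is $\yes$ applied $j$ times. We call $v_i$ the $i$-th \emph{register}. No set
$\E_S(\yes s)$ contains an implication, so in every store
\begin{equation}\label{eq:empty}
  \E_S(o_i) = \E_S(h_i) = \E_S(v_i) = \emptyset .
\end{equation}
Hence $\E_S(\no o_i)$ is non-empty, and
\begin{equation}\label{eq:token}
  k_i \jj (\bot \to A) \;\in\; \E_S(\yes k_i) \qquad \text{for every formula } A.
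\end{equation}
From this assertion and the hypothesis $o_i \jj \bot$, Application gives $v_i \jj A$. A derivation
can thus place any formula in a register.

It can place only one. Every member of $\E_S(\yes k_i)$ has the form $k_i \jj C$. Say that a base $B$
\emph{loads} $C$ at $i$ if $B(o_i) = \Fm$, $B(k_i) = \{C\}$, and $B$ has no entries at $\no o_i$ or
$v_i$. Then $\D_B(\no o_i) = \emptyset$, so $\D_B(k_i) = \{C\}$. Both $k_i \jj C$ and $o_i \jj \bot$
are true in $B$, and
\begin{equation}\label{eq:load}
  \D_B(v_i) =
  \begin{cases}
    \{A\} & \text{if $C$ is an implication with consequent $A$,} \\
    \emptyset & \text{if $C$ is not an implication.}
  \end{cases}
\end{equation}

\begin{definition}[Inert terms]\label{def:inert}
The pairwise distinct terms $o_i$, $h_i$, $k_i$ are \emph{reserved}. A \emph{test base} has entries
at reserved terms only. A term $t$ is \emph{inert} if $\D_B(t) = \emptyset$ for every test base $B$.
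\end{definition}

\begin{lemma}[Inertness]\label{lem:inert}
\leavevmode
\begin{enumerate}
\item If $s$ is an application that is not pure, then no term $s \cdot s'$ is reserved.
\item Variables and pure terms are inert. So is $\tau \cdot \yes s \cdot \ell_1 \cdots \ell_m$, for
  pure $\tau$, $m \geq 0$, and arbitrary $s, \ell_1, \dots, \ell_m$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The left factor of a reserved term is pure or begins with $\yes$.
(2) Variables and pure terms have no reserved subterm. The term $\tau \cdot \yes s$ is not reserved,
since the right factor of a reserved term is $c$ or $\no o_i$. The longer prefixes are not reserved
by~(1). Each prefix in turn has no entries and a left factor without evidence.
\end{proof}

\subsection{Queries}
\label{sec:queries}

\begin{definition}[Query]\label{def:query}
A \emph{query} has variables $y_i$, for $i$ in a finite non-empty set of indices, and a list
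$y_{i_1}, \dots, y_{i_n}$ of distinct \emph{outputs} among them. It has finitely many
\emph{equations}, of the forms
\[
  y_i = C, \qquad y_i = y_j, \qquad y_i = (y_j \to y_l), \qquad y_i = \lambda \jj y_j,
\]
where $C$ is a formula and $\lambda$ is $v_j$ or $v_j + w$ with $w$ inert. It also has
\emph{exclusions} $y_{j_r} \notin \E(t_r)$, for $1 \leq r \leq m$, with each $t_r$ inert. The query
\emph{holds} of $\bar A$ in $S$ if some assignment of formulas to its variables gives the outputs the
values $\bar A$ and satisfies the equations and exclusions, with $\E = \E_S$. Its \emph{shape} is
what remains when the formulas $C$ and the terms $w$ and $t_r$ are left blank.
\end{definition}

Each constraint of a query receives a \emph{test}:
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Constraint & Test \\
\midrule
$y_i = C$ & $v_i \jj C$ \\
$y_i = y_j$ & $v_i \approx v_j$ \\
$y_i = (y_j \to y_l)$ & $v_i \cdot v_j \approx v_l$ \\
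$y_i = \lambda \jj y_j$ & $v_i \approx \yes\lambda$ \\
$y_{j_r} \notin \E(t_r)$ & $\neg\, h_r \jj \bot$ \\
\bottomrule
\end{tabular}
\end{center}
Here $s \approx s'$ abbreviates $(v_e \cdot s) \jj \bot \;\wedge\; (v_e \cdot s') \jj \bot$. Each such
test has its own \emph{auxiliary} index $e$, the least one not yet in use. Let $I$ be the set of
indices of variables and auxiliary indices. Let $\Hyp$ be the conjunction of the formulas
$o_i \jj \bot$ for $i \in I$, and $\Test$ the conjunction of the tests ($\top$ if there are none).
Put
\begin{equation}\label{eq:normal}
  \Theta(\bar X) \;=\; \Hyp \to
    (v_{i_1} \jj X_1 \wedge \dots \wedge v_{i_n} \jj X_n \wedge \Test),
\end{equation}
and let $n_r = k_{j_r} \cdot h_r + t_r$. Both $I$ and $\Hyp$ depend only on the shape.

\begin{lemma}[Compilation]\label{lem:query}
There is a term $u = \tau \cdot \yes k_{a_1} \cdots \yes k_{a_q}$, with $\tau$ pure and
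$I = \{a_1, \dots, a_q\}$, that depends only on the shape of the query and has the following
property. For all $S$, $\bar A$, and $H_1, \dots, H_m$,
\begin{equation}\label{eq:goal}
  \big(\neg\, n_1 \jj H_1 \to \dots \to \neg\, n_m \jj H_m \to \Theta(\bar A)\big) \in \E_S(u)
\end{equation}
if and only if the equations have a solution with outputs $\bar A$ and with $y_{j_r} = H_r$ for all
$r$. Consequently, the inert term $u \cdot \no n_1 \cdots \no n_m$ and $\Theta$ represent the
relation of which the query holds.
\end{lemma}

\begin{proof}
($\Leftarrow$) Let $(Y_i)$ be such a solution. If $e$ is the auxiliary index of an equation, let
$Y_e = \neg Y_l$ for the form $y_i = (y_j \to y_l)$, and $Y_e = \neg Y_i$ for the other forms. Assume
$k_i \jj (\bot \to Y_i)$ for $i \in I$, the formulas $\neg\, n_r \jj H_r$, and $\Hyp$.
\begin{itemize}
\item Application gives $v_i \jj Y_i$ for every $i \in I$. These assertions include the conjuncts
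  for the outputs and the tests $v_i \jj C$.
\item For an equation $y_i = (y_j \to y_l)$, Application gives $(v_i \cdot v_j) \jj Y_l$.
\item For an equation $y_i = \lambda \jj y_j$, we have $\lambda \jj Y_j$, by Sum if necessary.
  Positive introspection gives $\yes\lambda \jj Y_i$.
\item In each test $s \approx s'$, both $s$ and $s'$ now justify the antecedent of $Y_e$. Two uses of
  Application with $v_e \jj Y_e$ give the test.
\item From $h_r \jj \bot$, Application and Sum would give $n_r \jj Y_{j_r}$, which is
  $n_r \jj H_r$. Hence $\neg\, h_r \jj \bot$.
\end{itemize}
This is a fixed argument determined by the shape. Let $\tau$ be the pure term that
Lemma~\ref{lem:internal} gives for the implication from the assertions $k_i \jj (\bot \to Y_i)$ to
the formula in~\eqref{eq:goal}. Then \eqref{eq:token} yields~\eqref{eq:goal}.

($\Rightarrow$) By Lemma~\ref{lem:sound}(1), there are formulas $C_i$, for $i \in I$, such that the
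formula in~\eqref{eq:goal} is true in every base in which all $k_i \jj C_i$ are true. Let $B$ be the
test base that loads $C_i$ at each $i \in I$, has
\begin{equation}\label{eq:h}
  B(h_r) =
  \begin{cases}
    \emptyset & \text{if } C_{j_r} = (\bot \to H_r), \\
    \{\bot\} & \text{otherwise,}
  \end{cases}
\end{equation}
and has no other entries. Then $\D_B(h_r) = B(h_r)$, so in both cases
$H_r \notin \D_B(k_{j_r} \cdot h_r)$. Since $t_r$ is inert, $\neg\, n_r \jj H_r$ is true in $B$. So is
$\Hyp$. Hence the conjuncts for the outputs and all tests are true in $B$.

By~\eqref{eq:load}, $\D_B(v_i)$ has at most one member. Let $Y_i$ be that member, or $\bot$ if there
is none. The outputs have the values $\bar A$, and the equations $y_i = C$ hold. By
Lemma~\ref{lem:inert}(1), $B$ has no entries at terms $v_i \cdot s$. Since $\D_B(v_e)$ has at most one
member, a true test $s \approx s'$ shows that $\D_B(s)$ and $\D_B(s')$ have a common member, namely
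its antecedent. Moreover $\D_B(\lambda) = \D_B(v_j)$, because $w$ is inert. The three remaining forms
of equation follow. Finally, $\neg\, h_r \jj \bot$ is true only in the first case of~\eqref{eq:h},
where $Y_{j_r} = H_r$.

For the last statement, \eqref{eq:empty} gives $\E_S(n_r) = \E_S(t_r)$. The members of
$\E_S(\no n_r)$ are therefore the formulas $\neg\, n_r \jj H$ with $H \notin \E_S(t_r)$. The term is
inert by Lemma~\ref{lem:inert}(2).
\end{proof}

Call a representation \emph{normal} if its term is inert and its formula has the
form~\eqref{eq:normal}, with distinct output indices and any formulas $\Hyp$ and $\Test$ without
placeholders. Call a relation \emph{normal} if, for every bound, it has a normal representation whose
output indices all exceed the bound. The relation of a query is normal, since equations $y_i = y_j$
can move the outputs to new indices.

\begin{lemma}[Closure]\label{lem:closure}
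Normal relations are closed under negation, conjunction, and existential quantification, and under
renaming, identifying, and adding variables.
\end{lemma}

\begin{proof}
It suffices to show that $\exists \bar z\, (\neg R_1(\bar z_1) \wedge \neg R_2(\bar z_2))$ is normal
for normal $R_1, R_2$ and arbitrary lists of variables, since all the operations are composites of
this one. Take normal representations $(u_1, \Theta_1)$ and $(u_2, \Theta_2)$ with disjoint output
indices. For each output index $i$ of $\Theta_j$, equate $y_i$ with the corresponding argument of
$R_j$. All other variables receive other indices. The formula $\Theta_j$, applied to these $y_i$, is
built by $\to$ from $\bot$, its two formulas $\Hyp$ and $\Test$, and the assertions $v_i \jj y_i$.
Equations with new variables for the intermediate formulas therefore make a variable $y^{(j)}$ equal
to it. Add the exclusion $y^{(j)} \notin \E(u_j)$, which is allowed because $u_j$ is inert. The
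resulting query defines the relation.
\end{proof}

\subsection{Assertions about an arbitrary term}
\label{sec:labels}

A query forms assertions about registers only. The structure $\Str_S$ forms them about every term.

\begin{lemma}[Assertions]\label{lem:labels}
For every term $t$, the relation $A' = t \jj A$ between formulas $A$ and $A'$ is normal.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:closure} it suffices to treat separately the pairs with $A \in \E_S(t)$ and those
with $A \notin \E_S(t)$. All indices below are distinct and larger than the length of $t$ and than
any given bound. Then no register used below, no reserved term used below, and no left factor of one
of these $o_i$ or $h_i$ is a subterm of $t$. Entries at subterms of $t$ therefore do not
disturb~\eqref{eq:load} or $\D_B(h_a) = B(h_a)$, and entries at these reserved terms do not affect
$\D_B(t)$. In both cases $\Theta(X, X') = \Hyp \to (v_a \jj X \wedge v_b \jj X' \wedge \Test)$, where
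$\Hyp$ covers the registers used.

\emph{The case $A \in \E_S(t)$.} Let $\Test$ be $(v_a \approx t) \wedge (v_b \approx \yes t)$, with
auxiliary indices $e$ and $e'$, and take the term
$\tau \cdot \yes k_a \cdot \yes k_b \cdot \yes k_e \cdot \yes k_{e'} \cdot \yes t$. If
$A \in \E_S(t)$ and $A' = t \jj A$, place $A$, $A'$, $\neg A$, $\neg A'$ in the four registers. The
last argument supplies $t \jj A$, and Positive introspection gives $\yes t \jj A'$. Then
$\Theta(A, A')$ follows by a fixed argument, which determines $\tau$.

Conversely, suppose that the term justifies $\Theta(A, A')$. Lemma~\ref{lem:sound}(1) gives premises
$k_i \jj C_i$ and $t \jj F$, with $F \in \E_S(t)$. For any $G \neq F$, take the base of
Lemma~\ref{lem:avoid} for $t$ and $G$, add the entry $F$ at $t$, and load the $C_i$. In the resulting
base $B$ the premises and $\Hyp$ are true, and $G \notin \D_B(t)$. Hence $\D_B(v_a) = \{A\}$ and
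$\D_B(v_b) = \{A'\}$, and the tests give $A \in \D_B(t)$ and $A' = t \jj A''$ with
$A'' \in \D_B(t)$. So $A \neq G$ and $A'' \neq G$. As $G \neq F$ was arbitrary, $A = A'' = F$.

\emph{The case $A \notin \E_S(t)$.} Let $n = k_a \cdot h_a + t$, let $\Test$ be
$\neg\, h_a \jj \bot \wedge (\no t \cdot v_b) \jj \bot$, and take the term
$\tau \cdot \yes k_a \cdot \yes k_b \cdot \no n$. If $A \notin \E_S(t)$ and $A' = t \jj A$, place $A$
and $A'$ in the registers. The last argument supplies $\neg\, n \jj A$, which gives
$\neg\, h_a \jj \bot$ as before. By Sum it also gives $\neg\, t \jj A$. Negative introspection gives
$\no t \jj (A' \to \bot)$, and Application gives the second test. This fixed argument determines
$\tau$.

Conversely, suppose that the term justifies $\Theta(A, A')$. The premises are $k_a \jj C_a$,
$k_b \jj C_b$, and $\neg\, n \jj H$, with $H \notin \E_S(t)$. Take the base of Lemma~\ref{lem:avoid}
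for $t$ and $H$, and add every formula other than $H$ at $t$. Load $C_a$ and $C_b$, and define
$B(h_a)$ from $C_a$ and $H$ as in~\eqref{eq:h}. The premises and $\Hyp$ are true in this base, and
$\D_B(\no t) = \{\neg\, t \jj H\}$. The first test gives $A = H$, and the second gives
$A' = t \jj H$.

Both terms are inert by Lemma~\ref{lem:inert}(2).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fo}]
The clauses of Definition~\ref{def:store} are first-order, so recursion on $t$ gives a formula of
polynomial size that defines $\E_S(t)$ in $\Str_S$. Moreover $\Theta(\bar y)$ is a term of the
signature of $\Str_S$. Hence representable relations are definable.

Conversely, rewrite a first-order formula so that its atoms have the forms $y = C$, $y = z$,
$y = (z \to z')$, $y = t \jj z$, $y \in \Ax$, and $y \in S(x)$. The first three are queries, and the
fourth is Lemma~\ref{lem:labels}. The last two are the negations of the exclusions $y \notin \E(c)$
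and $y \notin \E(x)$. By Lemma~\ref{lem:closure}, the formula defines a normal relation.

It remains to bound the cost, for a formula of length $N$. The construction makes $O(N)$ steps. Each
step uses a query with $O(N)$ variables and constraints, because the formulas $\Hyp$ and $\Test$ of
the preceding steps enter as single constants. The indices can therefore be kept polynomial in $N$,
and each pure term comes from a tautology of size polynomial in $N$. Each step copies the terms and
the formulas $\Hyp$ and $\Test$ of its immediate predecessors a bounded number of times. The total
time is elementary.
\end{proof}

\section{Deciding the evidence function}
\label{sec:deciding}

By Theorem~\ref{thm:fo}, questions about evidence are questions about the first-order theory of
$\Str_S$. This section settles them for the two standard choices of axioms.

Let $\tow(0) = 1$ and $\tow(n+1) = 2^{\tow(n)}$. \Tower\ is the class of problems decidable in time
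$\tow(f(n))$ for some elementary $f$, and completeness refers to elementary many-one reductions
\citep{schmitz2016}. We use Trakhtenbrot's construction in the following form
\citep[see][Section~9.1]{libkin2004}. From a Turing machine $M$ and an input $w$ one can compute in
polynomial time a relational sentence $\psi_{M,w}$, of bounded arity, that has a finite model if and
only if $M$ accepts $w$. In that case it has a model of size polynomial in $|w|$ and the running time.

\subsection{Evaluation in a given store}

\begin{theorem}[Evaluation]\label{thm:evaluation}
The problem of deciding $F \in \E_S(t)$, given $F$, $t$, and a finite store $S$, is
\begin{enumerate}
\item \Tower-hard for every adequate $\Ax$;
\item \Tower-complete for $\Ax = \Axf$;
\item many-one equivalent to the first-order theory of $(\mathbb{N}, +, \times)$ for $\Ax = \Axt$.
\end{enumerate}
The lower bounds hold for the empty store.
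\end{theorem}

\begin{proof}
(1) The argument follows the method for theories of pairing functions of \citet{ferrante1979}. It
defines membership in large finite sets by short formulas.

Fix a letter $p$. Call $p \to A$ a \emph{leaf} with label $A$, and call $L$ and $R$ the
\emph{children} of $L \to R$ when $L \neq p$. Let $\Lambda(F)$ be the finite set of labels of the
leaves reached from $F$ by passing to children. Let $\mu_0(x, y)$ say that $p \to x$ is $y$, a child
of $y$, or a grandchild of $y$. Let $\mu_{n+1}(x, y)$ be
\[
  \exists b\, \Big[ \mu_n(y, b) \wedge \forall z\, \Big( \mu_n(z, b) \Rightarrow
    z = (p \to x) \vee \exists z'\, \big( z' \text{ is a child of } z \wedge \mu_n(z', b) \big)
  \Big) \Big].
\]
If $\mu_n(A, F)$ holds, then $A \in \Lambda(F)$. For $n > 0$ this is because the condition supplies a
chain of children starting from $F$, which must end, and can end only at $p \to A$.

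Put $N_0 = 4$ and $N_{n+1} = 2^{N_n - 1}$, so that $N_n \geq \tow(n) + 2$. We claim that every set of
at most $N_n$ formulas equals $\{A \mid \mu_n(A, F)\}$ for some $F$. Take $F = \bot$ for the empty
set, and otherwise a balanced tree with the given labels. The case $n = 0$ is clear. A balanced tree
with at most $N_{n+1}$ leaves has at most $N_n$ formulas on each path from the root to a leaf. The
induction hypothesis gives a code $b$ for the set of formulas on such a path, and $b$ witnesses
$\mu_{n+1}$. This proves the claim.

Let $M$ decide a problem in \Tower. Let $\varphi_{w,n}$ say that there are codes
$b, b_1, b_2, \dots$ such that $\psi_{M,w}$ holds in the following structure: its domain is the
non-empty set $\{x \mid \mu_n(x, b)\}$, and its $j$-th relation holds of $x_1, \dots, x_l$ when
$\mu_n(x_1 \to \dots \to x_l,\, b_j)$. If $\varphi_{w,n}$ is true, then $\psi_{M,w}$ has a finite
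model and $M$ accepts $w$. The converse holds once $N_n$ exceeds a fixed polynomial in $|w|$ and the
running time, hence for some $n$ elementary in $|w|$. The length of $\mu_n$ is $2^{O(n)}$.
Theorem~\ref{thm:fo} turns $\varphi_{w,n}$ into a term and a formula in elementary time.

(2) Consider the two-sorted algebra of terms and formulas. It is absolutely free, with the variables
and the letters as generators, infinitely many in each sort. Call a first-order formula
\emph{primitive} if it is an existentially quantified conjunction of equations, or is false. Both
$\Axf$ and each finite $S(x)$ are defined by disjunctions of primitive formulas. So $F \in \E_S(t)$
is expressed by a sentence of polynomial size over this algebra. Its theory is decidable
\citep{malcev1971,maher1988}; we repeat the elimination procedure to bound its cost.

We reduce every formula to a Boolean combination of primitive formulas. By disjunctive normal form,
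it suffices to treat $\exists y\, (\psi_0 \wedge \neg\psi_1 \wedge \dots \wedge \neg\psi_m)$ with
primitive $\psi_j(\bar x, y)$. By unification, either $\psi_0$ is unsatisfiable, or its solutions are
the instances of a pattern $\bar x = \bar P(\bar z)$, $y = Q(\bar z, \bar w)$, where every variable
of $\bar z$ occurs in $\bar P$. Thus $\bar x$ determines $\bar z$. Put
$\chi_j(\bar z, \bar w) = \psi_j(\bar P, Q)$.

Given values of $\bar z$, choose for $\bar w$ distinct generators $\bar g$ that occur neither in
these values nor in the formulas. If $\chi_j(\bar z, \bar g)$ holds, then $\chi_j(\bar z, \bar w)$
holds for all $\bar w$, by substituting $\bar w$ for $\bar g$. Hence some $\bar w$ refutes all
$\chi_j$, for $j \geq 1$, if and only if $\bar g$ does. Now unify the equations of
$\chi_j(\bar z, \bar g)$, treating $\bar g$ as constants. If unification fails, or the resulting
pattern for $\bar z$ contains one of the $\bar g$, let $\chi'_j$ be false. Otherwise let
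$\chi'_j(\bar z)$ say that $\bar z$ is an instance of that pattern. Then $\chi'_j$ does not depend on
the choice of $\bar g$, and it is equivalent to $\chi_j(\bar z, \bar g)$ whenever $\bar g$ is chosen
as above. The given formula is therefore equivalent to
\[
  \exists \bar z\, (\bar x = \bar P) \;\wedge\;
  \bigwedge_{j \geq 1} \neg\, \exists \bar z\, (\bar x = \bar P \wedge \chi'_j).
\]
Eliminating one quantifier costs a bounded number of exponentials, and primitive sentences are
decided by unification. The total time is at most $\tow(q(N))$ for a polynomial $q$ in the length $N$
of the input.

(3) For finite $S$ the structure $\Str_S$ is computable, uniformly in $S$. Its sentences therefore
translate into sentences of arithmetic, which gives one reduction.

For the other, the predicate $\Axt$ defines membership in finite sets of every size. Let $\mu(x, y)$
be
\[
  (c \jj x \to y) \in \Axt \;\wedge\; y \notin \Axt .
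\]
For each $F$ the set $\{A \mid \mu(A, F)\}$ is finite. Indeed, if $F$ is not a tautology, then
$c \jj A \to F$ is a tautology only if $c \jj A$ occurs in $F$. And if $c \jj A \to F$ is a
justification axiom, then $F$ determines $A$. Conversely, the set $\{A_1, \dots, A_l\}$ is obtained
from
\[
  F \;=\; \neg\, c \jj A_1 \to \dots \to \neg\, c \jj A_l \to p .
\]
This $F$ is not a tautology, and $c \jj A \to F$ is one exactly when $A$ is among the $A_i$. Neither
formula is a justification axiom, since the last consequent of such an axiom is an assertion.

First-order formulas over $\Str_S$ can thus quantify over finite sets of formulas. With $\to$ as a
pairing function, they can also quantify over finite relations. Interpret a number as a finite set
up to bijection, addition as disjoint union, and multiplication as Cartesian product. This translates
each sentence of arithmetic into an equivalent sentence about $\Str_S$ that does not mention the
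store, and Theorem~\ref{thm:fo} applies.
\end{proof}

\subsection{Invariance under change of the store}

With $\no$, a new entry can remove a justification. One would like to certify that a given
justification is not exposed to this risk.

\begin{theorem}[Invariance]\label{thm:invariance}
Let $\Ax = \Axf$. The set of pairs $(t, F)$ such that $F \in \E_S(t)$ for every finite store $S$ is
$\Pi^0_1$-complete. The set of pairs such that $F \in \E_S(t)$ for every store $S$ is
$\Pi^1_1$-complete. Both statements remain true if only stores of tautologies are considered.
\end{theorem}

\begin{proof}
The first set is $\Pi^0_1$ by Theorem~\ref{thm:evaluation}(2). The second is $\Pi^1_1$, because
$F \in \E_S(t)$ translates effectively into an arithmetical formula with the set parameter $S$.

For hardness, read a relation symbol $P$ of arity $l$ as the set of $\bar A$ such that
$(A_1 \to \dots \to A_l \to \top) \in S(x_P)$, with a separate variable $x_P$ for each symbol. These
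entries are tautologies. Finite stores give exactly the finite relations on $\Fm$, and arbitrary
stores give all relations. By Theorem~\ref{thm:fo}, it suffices to exhibit suitable sentences.

For finite stores, use an additional unary symbol for the domain. The sentence ``the domain is empty
or $\psi_{M,w}$ fails on it'' holds in all finite stores if and only if $M$ does not accept $w$.

For arbitrary stores, consider the condition
\[
  \forall y\, \big( P(y) \Leftrightarrow y = \bot \vee \exists z\, (P(z) \wedge y = (z \to \bot)) \big).
\]
By induction on formulas, it forces $P = \{\bot, \neg\bot, \neg\neg\bot, \dots\}$. The recursion
equations then force two ternary symbols to be addition and multiplication on $P$. Let $\theta$ be
the conjunction of these conditions. A sentence $\forall X\, \varphi(X)$ with $\varphi$ arithmetical
is true if and only if, in every store, $\theta$ implies the relativization of $\varphi$ to $P$, with
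$X$ read as one more unary symbol.
\end{proof}

\section{Reflection}
\label{sec:reflection}

If the entries of a store are true, then every instance of Factivity is true in it
(Lemma~\ref{lem:sound}(2)). This section shows that the store nevertheless has no single
justification for that schema. Self-reference is available because the term $u$ of
Lemma~\ref{lem:query} depends only on the shape of the query. The blanks may therefore be filled with
terms and formulas that mention $u$.

\begin{theorem}[Explicit L\"ob theorem]\label{thm:lob}
Let $\Ax$ be adequate. For every term $d$ there is a term $r$ such that, for every store $S$ and
every formula $G$,
\[
  (r \jj G \to G) \in \E_S(d) \quad\text{implies}\quad G \in \E_S(r).
\]
\end{theorem}

\begin{proof}
\emph{A fixed argument.} For any terms $k, s, v$ and formulas $Z, G$, put
\begin{equation}\label{eq:lob}
  \lambda = v + k \cdot \no s, \qquad F = \lambda \jj Z, \qquad H = \neg F \to G, \qquad
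  r = s \cdot \no\lambda .
\end{equation}
Assume $k \jj (\neg\, s \jj H \to Z)$, $r \jj G \to G$, and $\neg F$. From $\neg\, s \jj H$, Negative
introspection, Application, and Sum would give $F$. Hence $s \jj H$. Negative introspection applied
to $\neg F$ gives $\no\lambda \jj \neg F$. Application gives $r \jj G$, and $G$ follows. By
Lemma~\ref{lem:internal}, one pure term $\tau_0$ justifies
\begin{equation}\label{eq:tau}
  k \jj (\neg\, s \jj H \to Z) \to \big( (r \jj G \to G) \to H \big)
\end{equation}
for all choices of $k, s, v, Z, G$.

\emph{The terms.} Consider the shape of a query with output $y_0$, one exclusion
$y_1 \notin \E(t)$, and equations that express
\[
  y_2 = \big( C \to (v_0 \jj y_0 \wedge y_0) \big), \qquad
  y_1 = \big( \neg\, (v_2 + w) \jj y_2 \to G \big),
\]
using further variables for the intermediate formulas. The formulas $C, G$ and the terms $w, t$ are
blanks. Let $k$ be the term $u$ that Lemma~\ref{lem:query} gives for this shape. Define in turn
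\[
  t = \tau_0 \cdot \yes k \cdot d, \qquad s = k_1 \cdot h_1 + t, \qquad w = k \cdot \no s .
\]
Both $t$ and $w$ are inert by Lemma~\ref{lem:inert}(2), and $s$ is the term $n_1$ of the query.
Define $\lambda$ and $r$ by~\eqref{eq:lob} with $v = v_2$. These terms depend on $d$ only.

\emph{The formulas.} Given $G$, fill the blanks with $G$, $w$, $t$, and $C = \Hyp$. This is possible
because $\Hyp$ depends only on the shape. The query now has a formula $\Test$. Put
\[
  Z \;=\; \Theta(\Test) \;=\; \Hyp \to (v_0 \jj \Test \wedge \Test),
\]
and define $F$ and $H$ by~\eqref{eq:lob}. With $y_0 = \Test$, the equations have exactly one
solution, and in it $y_2 = Z$ and $y_1 = H$. Lemma~\ref{lem:query} therefore gives, for every $H'$,
\begin{equation}\label{eq:diag}
  (\neg\, s \jj H' \to Z) \in \E_S(k) \iff H' = H .
\end{equation}

\emph{Conclusion.} Suppose $(r \jj G \to G) \in \E_S(d)$. By~\eqref{eq:diag}, $\yes k$ justifies the
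antecedent of~\eqref{eq:tau}. Hence $H \in \E_S(t) \subseteq \E_S(s)$, and so
$\neg\, s \jj H \notin \E_S(\no s)$. By~\eqref{eq:diag} again, $Z \notin \E_S(k \cdot \no s)$. Since
$\E_S(v_2)$ is empty, $Z \notin \E_S(\lambda)$, that is, $\neg F \in \E_S(\no\lambda)$. As
$H = \neg F \to G$, we obtain $G \in \E_S(s \cdot \no\lambda) = \E_S(r)$.
\end{proof}

\begin{corollary}[Second incompleteness]\label{cor:g2}
Let $\Ax$ be adequate, and let $S$ be a store, finite or not, in which no term justifies $\bot$. Then
each formula $\neg\, t \jj \bot$ is justified by some term, but no term justifies all of them. In
particular, no term justifies all instances of Factivity.
\end{corollary}

\begin{proof}
The term $\no t$ justifies $\neg\, t \jj \bot$. Given $d$, Theorem~\ref{thm:lob} with $G = \bot$
shows that $d$ does not justify $r \jj \bot \to \bot$, which is also an instance of Factivity.
\end{proof}

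\begin{remark}[Factivity as an axiom]\label{rem:factivity}
Suppose that $\Ax$ contains $\Axf$ and all instances of Factivity, as the total constant
specification of $\mathsf{JT45}$ prescribes. Then $\Ax$ is not adequate, and Lemma~\ref{lem:query} is
not available. One entry can take its place. In~\eqref{eq:lob} let $k$ be a variable $x$, and let
$s = \tau_0 \cdot \yes x \cdot c$, $v = o_0$, $Z = \top$, and $G = \bot$. Let the store have the
single entry $\neg\, s \jj H \to \top$ at $x$. Then \eqref{eq:diag} holds, and $c$ justifies
$r \jj \bot \to \bot$. The last paragraph of the proof gives $\bot \in \E_S(r)$. Under this constant
specification, recording one tautology makes the store justify a contradiction.
\end{remark}

\section{Comparisons}
\label{sec:comparisons}

\paragraph{Eigenius.}
The reading of the evidence function as a procedure run by a store is taken from
\citet[Chapter~3]{will2026}. So is the attention to which leaves a derivation uses, on which his
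provenance polynomials rest and of which Lemma~\ref{lem:sound}(1) is a coarse form. His polynomial
bound follows from the finiteness of every evidence set. The operator $\no$ destroys finiteness, and
Proposition~\ref{prop:ptime} shows that in the propositional case the bound survives.
Theorem~\ref{thm:evaluation} shows that it survives only because the fragment omits schematic
constants.

\paragraph{Negative introspection.}
The closest earlier work is that of \citet{studer2013}, who builds models for $\no$ by generating
evidence inductively, and proves logics with negative introspection decidable for finite constant
specifications. The constant specifications of Sections~\ref{sec:definability}
to~\ref{sec:reflection} are infinite, and the problems are different: they concern truth in the
generated models, and not derivability in a Hilbert system. \citet{artemov2017} calls a model
\emph{sharp} when its clause for application is an equation, and asks whether justification
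assertions are decidable for an agent and how classes of sharp models are axiomatized. Stores are
sharp for every operation, and Theorems~\ref{thm:evaluation} and~\ref{thm:invariance} answer the
corresponding questions for them.

\paragraph{Lower bounds.}
Without $\no$, the NP upper bound of \citet{krupski2006} is matched by \citet{buss2012}, whose
reductions also control a derivation through the leaves of its term. \citet{vorobyov1998} show that
non-recursive logic programs with negation over trees have non-elementary complexity. A logic program
states its own clauses and patterns. A justification term has only the fixed axioms and cannot select
among them; Lemma~\ref{lem:query} closes this gap.

\paragraph{Self-reference.}
The argument for~\eqref{eq:tau} follows the pattern of \citet{lob1955} and of G\"odel's second
theorem. \citet{dean2014} study the related Knower paradox in a justification logic with quantifiers
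over proofs, where the self-referential sentence is assumed. In Theorem~\ref{thm:lob} it is
constructed, in the quantifier-free language.

\section{Scope}
\label{sec:scope}

Table~\ref{tab:status} lists the results with the axioms for which they are proved. All of them
concern the propositional language of Definition~\ref{def:language}, with formulas compared
syntactically. The kernel propositions of Eigenius, its definitional equality, and its former for
instantiation are not treated. For axiom sets that contain Factivity, only
Remark~\ref{rem:factivity} is claimed.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Problem & Axioms & Result & Where \\
\midrule
Representable relations & adequate & exactly first-order & Theorem~\ref{thm:fo} \\
Evaluation in a finite store & none & polynomial time & Proposition~\ref{prop:ptime} \\
 & $\Axf$ & \Tower-complete & Theorem~\ref{thm:evaluation} \\
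 & $\Axt$ & true arithmetic & Theorem~\ref{thm:evaluation} \\
Validity in all finite stores & $\Axf$ & $\Pi^0_1$-complete & Theorem~\ref{thm:invariance} \\
Validity in all stores & $\Axf$ & $\Pi^1_1$-complete & Theorem~\ref{thm:invariance} \\
Explicit L\"ob principle & adequate & true in every store & Theorem~\ref{thm:lob} \\
\bottomrule
\end{tabular}
\caption{The results and the axioms for which they hold.}
\label{tab:status}
\end{table}

\end{document}
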